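# The exact minimax risk of dimension reduction with normal predictors and a finely divided response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a central subspace of known, fixed dimension when the number $p$ of predictors and the number $H$ of equally likely response categories both grow with the sample size $n$. The predictors are normal with unknown mean and covariance, and the link is unknown and need not be smooth. Suppose that $p/n\to\gamma\in(0,1)$, $n/H\to c\in(0,\infty]$, and the inverse regression eigenvalues are at least a given $\lambda$. We find the exact limiting minimax risk over all estimators and show that a weighted kernel matrix attains it. The risk is nontrivial if and only if $\lambda^2c>\gamma/(1-\gamma)$. When $c=\infty$, sliced inverse regression is asymptotically minimax, for continuous responses as well. Without the eigenvalue condition, $n\gg p+\sqrt{pH}$ suffices for uniformly identified links, whereas for $n\ll p+\sqrt{pH}$ no link with randomly permuted labels allows estimation. If the inverse regression curve is constant, low-degree polynomial tests need $n$ of order at least $p\sqrt H$, up to a power of the degree.

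*Key words and phrases.* Central subspace, coverage condition, kernel matrix, minimax risk, phase transition.

## 1 Introduction

In many regressions the number of predictors is comparable with the number of observations, and so is the number of distinct responses. Sufficient dimension reduction (Cook, 1998) looks for a $p\times d$ matrix $B$ such that

$$Y\perp\!\!\!\perp X\mid B^\top X. \tag{1.1}$$

The smallest column space with this property is the central subspace $\mathcal S_{Y|X}$.

Many estimators of $\mathcal S_{Y|X}$ are eigenspaces of a kernel matrix. Examples include sliced inverse regression (Li, 1991, SIR), sliced average variance estimation (Cook and Weisberg, 1991, SAVE) and the Fourier method of Zhu and Zeng (2006). Zhang, He, Lu and Wen (2018) build their matrix from $E[XK_h(Y-y)]$. They let the bandwidth $h$ tend to zero in order to reach every direction in the conditional density, and prove root-$n$ consistency of the matrix for fixed $p$. A small bandwidth in effect divides the response into $H=1/h$ categories. This raises two questions. What does such resolution cost when $p$ is large? And how much is lost by using a first-moment kernel matrix instead of an arbitrary estimator?

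Hsing and Carroll (1992) allow very small slices for fixed $p$. For growing $p$, Lin, Zhao and Liu (2018) show that SIR is consistent if and only if $p/n\to0$. Tan, Shi and Yu (2020), Lin et al. (2021) and Huang, Tian and Lin (2023) obtain minimax rates up to constants, under conditions that let a limited number of slices carry the signal. Rates do not determine the risk when $p/n$ stays positive. Exact limits are available for a fixed, known link and known covariance (Barbier et al., 2019; Mondelli and Montanari, 2019). They are also available for particular procedures, including canonical correlation analysis, of which SIR is an instance (Bao et al., 2019; Bykhovskaya and Gorin, 2023). Damian et al. (2024) and Damian, Lee and Bruna (2025) determine the computational exponent in $p$ for a fixed link, with constants depending on that link.

In this paper we answer both questions for normal predictors, equally likely categories and known $d$. The main result, Theorem 2.2, gives the exact limiting minimax risk when $p/n\to\gamma\in(0,1)$, $H\to\infty$ and $H=O(n)$. The supremum is over all means, all covariances and all links whose inverse regression eigenvalues are at least $\lambda$. There is a phase transition at

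$$\lambda^2\,n(n-p)=pH,$$

and a reweighted version of the kernel matrix of Zhang et al. (2018) is minimax on both sides of it. Theorems 2.4 and 2.5 treat links that this matrix misses. For these, the order of the statistical sample size is unchanged, but the order needed by low-degree tests is larger.

The main difficulty is the lower bound. Eigenvector estimators are known to have invariant optimality properties in related normal models (Anderson, Stein and Zaman, 1985; Chamberlain, 2007). With unknown covariance, however, the group is the general linear group, for which invariant optimality does not imply minimaxity (James and Stein, 1961). We construct a proper prior from $p$ fictitious observations, choosing their variance so that the optimal kernel matrix gives them zero weight. The spectral calculation is in the spirit of Lu and Li (2020), and the comparison model is the random effects model used in discriminant analysis by Ioffe (2006).

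Section 2 gives the population quantities, the estimators and the theorems. Section 3 contains two examples and Section 4 a discussion. The proofs are in the Appendix.

## 2 Methodology development

### 2.1 The population level

Write $A^{\otimes2}=AA^\top$, and let $\|\cdot\|$ be the operator norm. We use the following conditions.

- **(A1)** $X\sim N(\mu,\Sigma)$, where $\mu$ and the positive definite matrix $\Sigma$ are unknown. Relation (1.1) holds with $d$ fixed and known.
- **(A2)** $Y$ is uniform on $\{1,\dots,H\}$.

Normalize $B^\top\Sigma B=I_d$ and put $Z=B^\top(X-\mu)$. The *link* is the joint law of $(Z,Y)$. It may change with $n$, and neighbouring categories need not be similar. The usual coverage condition is

- **(A3)** $\Lambda=\operatorname{Cov}\{E(Z\mid Y)\}\succeq\lambda I_d$ for a fixed $\lambda\in(0,1)$.

To dispense with (A3), define

$$g_y(s)=e^{|s|^2/2}E(e^{\mathrm is^\top Z}\mid Y=y),\qquad \Omega(s,s')=E\{g_Y(s)g_Y(s')\},$$

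$$\vartheta=\min_{|b|=1}\ \max_{|s|,|s'|\le1,\ 0\le x\le1}|\Omega(s+xb,s')-\Omega(s,s')|. \tag{2.1}$$

**Theorem 2.1.** *Assume (A1) and (A2).*

1. *The vectors $\Sigma^{-1}\{E(X\mid Y=y)-\mu\}$ lie in the column space of $B$. They span it if and only if $\Lambda$ is nonsingular.*
2. *If $\mathcal S_{Y|X}$ has dimension $d$, then $\vartheta>0$.*

The first part is classical (Li, 1991). The second says that pairs of observations with tied responses identify every direction.

### 2.2 Estimation procedures and asymptotic results

Let $(X_i,Y_i)$, $i\le n$, be an i.i.d. sample, with sample mean $\bar X$ and sample covariance $\hat\Sigma$. For an estimator $\hat B$ of rank $d$, let $r_1\ge\dots\ge r_d$ be the canonical correlations between $B^\top X$ and $\hat B^\top X$ at a new observation $X$. The loss is

$$\ell(\hat B)=1-\frac1d\sum_{j=1}^d r_j^2 .$$

If $\Sigma=I_p$, this is the squared Frobenius distance between the two projections, divided by $2d$.

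Let $n_y$ and $\bar X_y$ be the size and the predictor mean of category $y$. Define

$$\hat{\mathbf D}_\lambda=\frac1n\sum_{y:\,n_y>0}\frac{\lambda n_y^2}{1-\lambda+\lambda n_y}\,(\bar X_y-\bar X)^{\otimes2}, \tag{2.2}$$

and let $\hat B_\lambda$ consist of the $d$ leading eigenvectors of $\hat\Sigma^{-1}\hat{\mathbf D}_\lambda$. For comparison, SIR uses the weight $n_y$. With a histogram kernel, the matrix $\hat{\mathbf D}_h$ of Zhang et al. (2018) uses a weight proportional to $n_y^3$.

**Theorem 2.2.** *Let $p/n\to\gamma\in(0,1)$, $H\to\infty$ and $n/H\to c\in(0,\infty]$. Let $\mathcal P_\lambda$ be the class of all laws satisfying (A1)–(A3). If $\lambda^2c\le\gamma/(1-\gamma)$, put $q=0$. Otherwise let $q$ be the unique root in $(0,1)$ of*

$$\frac{\gamma}{1-\gamma+\gamma q}=\frac{\lambda^2(1-q)}{1-\lambda q}\,E\Big(\frac{\xi}{1+\lambda q\xi}\Big),\qquad \xi\sim\mathrm{Poisson}(c), \tag{2.3}$$

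*where the expectation is $1/(\lambda q)$ if $c=\infty$. Then*

$$\lim_{n\to\infty}\ \inf_{\hat B}\ \sup_{\mathcal P_\lambda}E\,\ell(\hat B)=\lim_{n\to\infty}\ \sup_{\mathcal P_\lambda}E\,\ell(\hat B_\lambda)=1-q,$$

*where the infimum is over all estimators.*

Next let $Y$ be real, with an unknown continuous distribution function $F_Y$. Let $\mathcal P'_\lambda$ be the class of such laws that satisfy (A1), and for which (A3) holds for the binned response $\lceil HF_Y(Y)\rceil$. With $h=1/H$, the following regime is $h\to0$, $nh\to\infty$.

**Theorem 2.3.** *If $p/n\to\gamma\in(0,1)$, $H\to\infty$ and $H=o(n)$, the minimax risk over $\mathcal P'_\lambda$ tends to*

$$\frac{\gamma(1-\lambda)}{\gamma(1-\lambda)+(1-\gamma)\lambda}.$$

*SIR with $H'$ slices of equal size, up to rounding, attains this limit for every $\lambda$, provided that $H=o(H')$ and $H'=o(n)$.*

We now remove (A3). Split each category into disjoint pairs in order of index, dropping one observation if necessary. Call the pairs $(i_l,j_l)$, $l\le L$. With $\hat\varphi$ the empirical characteristic function of all the $X_i$, put

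$$\hat\Omega(t,t')=\frac{L^{-1}\sum_l\exp(\mathrm it^\top X_{i_l}+\mathrm it'^\top X_{j_l})}{\hat\varphi(t)\hat\varphi(t')},\qquad \Psi(A)=\sup|\hat\Omega(t+v,t')-\hat\Omega(t,t')|.$$

The supremum is over $t,t',v$ of $\hat\Sigma$-norm at most 3 with $A^\top\hat\Sigma v=0$. Let $\tilde B$ minimize $\Psi$ to within $1/n$ over $p\times d$ matrices of rank $d$.

For lower bounds concerning a given link, define its *relabelled model* as follows. Take $\mu=0$ and $\Sigma=I_p$, draw $B$ uniformly among matrices with orthonormal columns, and apply an unobserved uniform permutation to the labels. The original link may be known to the statistician.

**Theorem 2.4.** *Assume (A1), (A2) and $p\to\infty$. Put $N=\min(n,n^2/H)$.*

1. *If $p/N\to0$ and $\vartheta$ is bounded away from zero, then $\ell(\tilde B)=O_P(p/N)$.*
2. *If $N/p\to0$, then for every sequence of links and every estimator, $\ell(\hat B)\to1$ in probability in the relabelled model.*

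Computing $\tilde B$ requires a search over subspaces. To examine whether this can be avoided, we use the low-degree framework (Hopkins, 2018; Kunisky, Wein and Bandeira, 2019). Let $\mathbf h_j$ be the Hermite tensor of order $j$ divided by $\sqrt{j!}$, and put $\zeta_j(y)=E\{\mathbf h_j(Z)\mid Y=y\}$. Let $E_0$ denote expectation when $X\sim N(0,I_p)$ is independent of the uniform response.

**Theorem 2.5.** *Consider the relabelled model with $H\ge2$ and $p\to\infty$. Suppose that $\zeta_j=0$ for $1\le j<k$, where $k$ is fixed.*

1. *If $D\ge2$, $D^3=o(p)$ and $n^2D^{3k+1}=o(Hp^k)$, then $\sup_f|Ef|\to0$. The supremum is over polynomials $f$ of degree at most $D$ in $X_1,\dots,X_n$, with coefficients depending arbitrarily on the responses, such that $E_0f=0$ and $E_0f^2=1$.*
2. *If $n^2/(Hp^k)\to\infty$ and $E|\zeta_k(Y)|^2$ is bounded away from zero, a polynomial of degree $2k$ gives a test of independence whose two error probabilities tend to zero.*

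## 3 Examples

The following examples are analytical. In both, $d=1$ and $H=p$ is even. The labels are divided into two halves in an unknown way. The response is uniform on the first half when an event $\mathcal E$ of probability $1/2$ occurs, and uniform on the second half otherwise.

**Example 1.** Let $\mathcal E=\{Z>0\}$, so that $\Lambda=2/\pi$. By Theorem 2.2, $\hat B_{2/\pi}$ is correlated with $B$ whenever

$$\lim n/p>\tfrac12\big(1+\sqrt{1+\pi^2}\big)\approx2.15.$$

Below this value no estimator has nontrivial worst-case risk over links of the same strength. The transition occurs with about two observations per category.

**Example 2.** Let $\mathcal E$ be the event that $|Z|$ exceeds its median. Then $\Lambda=0$ and $\zeta_2\ne0$, and $\vartheta>0$ does not depend on $H$. Theorem 2.4 gives consistency when $n/p\to\infty$. If the two halves were known, comparing their covariance matrices would do the same. When they are unknown, Theorem 2.5 shows that polynomial statistics of logarithmic degree cannot separate the model from independence if $n\le p^{3/2-\epsilon}$.

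## 4 Discussion and further research

Under the conditions of Theorem 2.2, nothing is lost in the minimax sense by using a first-moment kernel matrix, provided that it has the weights (2.2). The upper bound uses only the mean, covariance and bounded fourth moments of $Z$. It therefore also covers non-normal indices, as long as the remaining part of $X$ is normal and independent of $(Z,Y)$.

We have not treated unequal category probabilities, a non-normal remaining part, or adaptation to $\lambda$ when $c<\infty$. Theorem 2.5 concerns polynomial tests. It is evidence of a barrier for general efficient algorithms, and does not prove one.

## Appendix

Constants $C$ may depend on $d$, $k$ and $\lambda$. Lemmas stated for nonrandom sequences are applied conditionally to random ones, by passing to almost surely convergent subsequences.

### A.1 Proof of Theorem 2.1

Normality gives $E(X\mid Y)-\mu=\Sigma B\,E(Z\mid Y)$, which proves the first part.

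If $\vartheta=0$, there is a unit vector $b$ with $\Omega(s+xb,s')=\Omega(s,s')$ on the set in (2.1). By analyticity this holds for all real $s,s',x$. Since $\overline{g_y(s)}=g_y(-s)$, expanding the square gives $E|g_Y(s+xb)-g_Y(s)|^2=0$. Hence $b^\top Z$ is independent of $(Y,(I-bb^\top)Z)$, and $d-1$ indices suffice. $\square$

### A.2 Proof of Theorem 2.2

Let $\nu$ and $\tilde\nu$ be probability measures on an interval $[0,K]$, with $\nu(d\sigma)=\sigma\tilde\nu(d\sigma)$ and $\tilde\nu$ not a point mass. For $\omega>0$ put

$$G(\omega)=\int\frac{\nu(d\sigma)}{\sigma+\omega},\qquad \tilde G(\omega)=\int\frac{\tilde\nu(d\sigma)}{\sigma+\omega},\qquad F=\frac1G,\qquad \chi=\frac{\tilde G}{G}.$$

The Cauchy–Schwarz inequality gives $F'\ge1$, $F''\le0$ and $(1/\tilde G)'>1$. From $G=1-\omega\tilde G$ we obtain

$$F=1+\omega\chi,\qquad 1/\chi=1/\tilde G-\omega. \tag{A.1}$$

Thus $\chi'<0$, and $\chi$ decreases from $\int\sigma^{-1}d\tilde\nu$ to 1. The equation

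$$\chi(\omega_*)=\frac1{1-\gamma},\quad\text{equivalently}\quad G(\omega_*)=\frac{1-\gamma}{1-\gamma+\omega_*}, \tag{A.2}$$

has a positive root exactly when $\int\sigma^{-1}d\tilde\nu>1/(1-\gamma)$. The root is unique, and we then put $s=1-G(\omega_*)$.

In the next three lemmas, $p/n\to\gamma\in(0,1)$. The $n\times d$ matrix $\mathbf Z$ is nonrandom, and $P_Z$ is the projection on its columns. The $n\times(p-d)$ matrix $\mathbf W$ has independent standard normal entries. We write $\mathcal C$ for the column space of $(\mathbf Z,\mathbf W)$, and $Q$ for an orthonormal basis chosen as a function of $\mathcal C$.

**Lemma A.1.** *Suppose that (A.2) has a root. Let $0\preceq\Gamma\preceq KI_n$ be nonrandom. Assume that, for some $\mathcal K\succeq I_d$ and every polynomial $\phi$,*

$$\frac1n\operatorname{tr}\phi(\Gamma)\to\int\phi\,d\nu,\qquad \frac1n\mathbf Z^\top\phi(\Gamma)\mathbf Z\to I_d\int\phi\,d\nu+\mathcal K\int\phi\,d(\tilde\nu-\nu). \tag{A.3}$$

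*Let $M=Q^\top\Gamma Q$ have eigenvalues $m_1\le\dots\le m_p$ and eigenvectors $e_j$. Put $U=Q(e_1,\dots,e_d)$. Then:*

1. *For some $\eta>0$, $m_{d+1}\ge1-\gamma+\eta$ with probability tending to one, and $n^{-1}\sum_{j>d}(m_j-1+\gamma)^{-1}\to1-s$ in probability.*
2. *$U^\top P_ZU\succeq\{s-o_P(1)\}I_d$.*
3. *If $\mathcal K=I_d$, then $m_1,\dots,m_d\to1-\gamma$ in probability.*

**Proof.** Put $z(\omega)=(1-\gamma)F(\omega)-\omega$. This function is concave and tends to $-\infty$. By (A.1),

$$z(\omega_*)=1-\gamma,\qquad z'(\omega_*)=(1-\gamma)\omega_*\chi'(\omega_*)<0.$$

Fix $\omega_0\in(0,\omega_*)$ with $z'(\omega_0)<0$, and put $z_0=z(\omega_0)>1-\gamma$.

*The edge.* Gordon's (1988) escape theorem says that a uniform subspace of codimension $m\to\infty$ misses a closed subset of the unit sphere, with probability tending to one, if the squared Gaussian width of the subset is at most $(1-\epsilon)m$. By Cauchy–Schwarz, the set $\{|u|=1:u^\top\Gamma u\le z\}$, if nonempty, has squared width at most $(z+\omega_0)\operatorname{tr}(\Gamma+\omega_0I)^{-1}$. For $z<z_0$ it is therefore missed by the column space of $\mathbf W$. Interlacing gives

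$$m_{d+1}\ge z_0-o_P(1). \tag{A.4}$$

*The resolvent.* Take $\omega$ so large that $z=z(\omega)<0$. Put

$$T=\Gamma-zI,\qquad x=\omega+z=(1-\gamma)F(\omega),\qquad \Pi=\mathbf W(\mathbf W^\top T\mathbf W)^{-1}\mathbf W^\top .$$

We claim that $a^\top\{\Pi-(T+xI)^{-1}\}b\to0$ in probability for bounded nonrandom vectors $a,b$. This equivalence is known (LeJeune et al., 2024), and we include its short proof.

We may take $T$ diagonal. The Sherman–Morrison formula and concentration of normal quadratic forms give, uniformly in $i$,

$$\Pi_{ii}=\frac{t}{1+T_{ii}t}+o_P(1),\qquad t=\operatorname{tr}(\mathbf W^\top T\mathbf W)^{-1}.$$

The identity $\operatorname{tr}(T\Pi)=p-d$ and monotonicity in $t$ force $t\to1/x$. Changing the signs of rows shows that $E\Pi$ is diagonal. Finally, $a^\top\Pi b$ is a bounded Lipschitz function of a uniform orthonormal basis of the column space of $\mathbf W$, so it concentrates at its mean. This proves the claim.

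Put $\mathbf Z'=(I-\Pi T)\mathbf Z$. Block inversion gives

$$Q(M-zI)^{-1}Q^\top=\Pi+\mathbf Z'\{\mathbf Z^\top(T-T\Pi T)\mathbf Z\}^{-1}\mathbf Z'^\top .$$

Take $\mathcal K=\operatorname{diag}(\kappa_j)$ without loss of generality, and put $\psi_j=1+\kappa_j(\chi-1)$ and $g=G\operatorname{diag}(\psi_j)$. By (A.3) and the claim, the matrices $\mathbf Z^\top\Pi\mathbf Z/n$, $\mathbf Z^\top\mathbf Z'/n$ and $\mathbf Z^\top(T-T\Pi T)\mathbf Z/n$ tend to $g$, $xg$ and $x(I-xg)$, respectively. Hence, in probability,

$$\frac1n\operatorname{tr}(M-zI)^{-1}\to G(\omega),\qquad \frac1n\mathbf Z^\top Q(M-zI)^{-1}Q^\top\mathbf Z\to\operatorname{diag}\Big(\frac{G\psi_j}{1-(1-\gamma)\psi_j}\Big). \tag{A.5}$$

*The atoms.* The left sides of (A.5) are Stieltjes transforms of measures on $[0,K]$, so these measures converge weakly in probability. The map $\omega\mapsto z(\omega)$ is an analytic diffeomorphism from $(\omega_0,\infty)$ onto $(-\infty,z_0)$. The limiting transforms therefore continue meromorphically to a neighbourhood of $(-\infty,z_0)$, by the formulas in (A.5). The first formula and (A.4) give part 1.

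By Stieltjes inversion, the $j$th diagonal entry of the second limiting measure has an atom at $z(\omega_j)$, where

$$\chi(\omega_j)=1+\frac{\gamma}{\kappa_j(1-\gamma)}.$$

Since $\kappa_j\ge1$, we have $\omega_j\ge\omega_*$ and $z(\omega_j)\le1-\gamma$. Computing the residue and using (A.1), the mass of the atom is

$$s_j=\frac{-z'}{(1-\gamma)^2\kappa_jF|\chi'|}=\frac{\gamma(1-1/\kappa_j)+(1-\gamma)\omega_j|\chi'|}{(1-\gamma)^2\kappa_jF|\chi'|},$$

with all functions evaluated at $\omega_j$. The inequality $F'\ge1$ says that $\gamma\ge\kappa_j(1-\gamma)\omega_j|\chi'|$. Therefore

$$s_j\ge\frac{\omega_j}{(1-\gamma)F(\omega_j)}\ge\frac{\omega_j}{1-\gamma+\omega_j}\ge s.$$

By (A.4), only the first $d$ eigenvectors can carry these atoms. This proves part 2. If $\mathcal K=I_d$, the limiting measure has an atom of rank $d$ at $1-\gamma$, which proves part 3. $\square$

The next lemma converts angles within the sample into canonical correlations in the population.

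**Lemma A.2.** *Suppose that $\mathbf Z^\top\mathbf Z/(n-p)\to\tau I_d$ with $\tau>0$. Let $U=\mathbf Z\Theta_1+\mathbf W\Theta_2$ have $d$ orthonormal columns and depend on $\mathbf W$ only through $\mathcal C$. If $a_j$ are the eigenvalues of $U^\top P_ZU$, then the eigenvalues of $(\Theta_1^\top\Theta_1+\Theta_2^\top\Theta_2)^{-1}\Theta_1^\top\Theta_1$ are*

$$\frac{a_j}{a_j+\tau(1-a_j)}+o_P(1).$$

**Proof.** Write the polar decomposition $(I-P_Z)\mathbf W=\mathcal O\mathcal W^{1/2}$. The matrix $\mathcal W$ is Wishart of order $p-d$ with $n-d$ degrees of freedom. The matrices $\mathcal O$, $\mathcal W$ and $P_Z\mathbf W$ are independent, and $U$ is a function of $\mathcal O$. Since $\Theta_2=\mathcal W^{-1/2}\mathcal O^\top U$, the inverse Wishart law gives

$$(n-p)\Theta_2^\top\Theta_2=I_d-U^\top P_ZU+o_P(1).$$

Independence also gives $\|P_Z\mathbf W\Theta_2\|=O_P(n^{-1/2})$. Thus $\mathbf Z\Theta_1=P_ZU+o_P(1)$, and $(n-p)\Theta_1^\top\Theta_1=\tau^{-1}U^\top P_ZU+o_P(1)$. $\square$

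We shall twice use a formula of Chikuse (1990). If $V$ has $d$ independent $N(0,L^{-1})$ columns in $\mathbb R^m$, then $O=V(V^\top V)^{-1/2}$ has density proportional to

$$\det(O^\top LO)^{-m/2} \tag{A.6}$$

with respect to the uniform law.

**Lemma A.3.** *Let $M\preceq KI_p$ be nonrandom, with eigenvalues satisfying the conclusions of parts 1 and 3 of Lemma A.1. Let the $p\times d$ orthonormal matrix $O$ have density proportional to $\det(O^\top MO)^{-n/2}$. For each $\epsilon>0$ there is $c_1>0$, depending only on $\epsilon,\gamma,s,\eta,K,d$, such that for large $n$*

$$P(\|U_0^\top O\|^2>s+\epsilon)\le e^{-c_1n}$$

*for every nonrandom orthonormal $p\times d$ matrix $U_0$.*

**Proof.** Take $M$ diagonal. Let $L$ be diagonal, with its first $d$ entries equal to $1/n$ and its remaining entries equal to $m_j-1+\gamma$. Then $\|M-(1-\gamma)I-L\|\to0$. Put $V=(nL)^{-1/2}\Xi$, where $\Xi$ is a standard normal $p\times d$ matrix. By (A.6), the required law is that of $O=V(V^\top V)^{-1/2}$, reweighted by a multiple of

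$$\exp\Big\{\frac n2\operatorname{tr}\rho_n(O^\top LO)+o(n)\Big\},\qquad \rho_n(t)=\frac pn\log t-\log(1-\gamma+t).$$

The remainder is uniform in $O$. The limit of $\rho_n$ has a unique maximum at $t=\gamma$.

Split $V$ into its first $d$ rows $V_1$ and the remaining rows $V_2$. Let $\mathcal E_\delta$ be the event that

$$\|\Xi^\top\Xi/n-\gamma I\|\le\delta,\qquad \|V_2^\top V_2-(1-s)I\|\le\delta,\qquad \Big\|U_0^\top\binom0{V_2}\Big\|\le\delta.$$

Before reweighting, its complement has exponentially small probability by normal tail bounds. Note also that

$$O^\top LO=(V^\top V)^{-1/2}(\Xi^\top\Xi/n)(V^\top V)^{-1/2}. \tag{A.7}$$

The matrix $V_1$ is standard normal. Hence $\mathcal E_\delta\cap\{\|V_1^\top V_1-sI\|\le\delta\}$ has probability bounded away from zero, and on this event $O^\top LO=\gamma I+O(\delta)$. As $\delta$ is arbitrary, the normalized weight is at most $e^{o(n)}$ everywhere. It is also exponentially small wherever $\|O^\top LO-\gamma I\|>\delta$.

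After reweighting, therefore, both $\mathcal E_\delta$ and $\|O^\top LO-\gamma I\|\le\delta$ hold outside an exponentially unlikely event. Then (A.7) gives $V^\top V=I+O(\delta)$. Consequently $V_1^\top V_1=sI+O(\delta)$ and $\|U_0^\top O\|^2\le s+O(\delta)$. $\square$

We now prove the theorem. Until Step 2.5, assume $\lambda^2c>\gamma/(1-\gamma)$.

*Step 2.1. The limits (A.3) hold for every link.* Let $\mathbf Z$ have rows $Z_i^\top$. Put $A_{ij}=1(Y_i=Y_j,\ i\ne j)$, and let $\mathbf 1_y$ indicate the observations in category $y$. Define

$$\Gamma=(I+\lambda A)^{-1}=\frac1{1-\lambda}\Big(I-\sum_y\frac{\lambda\,\mathbf 1_y\mathbf 1_y^\top}{1-\lambda+\lambda n_y}\Big). \tag{A.8}$$

A category of size $m+1$ contributes the eigenvalue $1/(1+\lambda m)$ once and the eigenvalue $1/(1-\lambda)$ with multiplicity $m$. The empirical law of the numbers $n_{Y_i}-1$ tends to that of $\xi$, with $\xi=\infty$ if $c=\infty$. Hence $n^{-1}\operatorname{tr}\phi(\Gamma)$ and $n^{-1}\operatorname{tr}\{\Gamma^{-1}\phi(\Gamma)\}$ tend to the integrals of $\phi$ against

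$$\nu=E\,\frac{\delta_{1/(1+\lambda\xi)}+\xi\,\delta_{1/(1-\lambda)}}{1+\xi},\qquad \tilde\nu=E\,\frac{(1+\lambda\xi)\,\delta_{1/(1+\lambda\xi)}+(1-\lambda)\xi\,\delta_{1/(1-\lambda)}}{1+\xi}.$$

At $\xi=\infty$ these expressions are read as limits.

Condition on $A$. The labels of its blocks are then sampled without replacement, and each is marginally uniform. Thus

$$E\{\mathbf Z^\top\phi(\Gamma)\mathbf Z\mid A\}=\operatorname{tr}\phi(\Gamma)\,I_d+\operatorname{tr}\{(\Gamma^{-1}-I)\phi(\Gamma)\}\,\Lambda/\lambda .$$

A block of size $m$ contributes to each entry a term with second moment at most $Cm^2$. Two distinct blocks of sizes $m,m'$ contribute terms whose covariance is at most $Cmm'/(H-1)$ in absolute value. The expected conditional variance is therefore $O(n+n^2/H)=o(n^2)$. Along any subsequence on which $\Lambda$ converges, (A.3) holds in probability with $\mathcal K=\lim\Lambda/\lambda$.

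The same variance bound gives $\mathbf 1^\top\Gamma^j\mathbf Z=o_P(n)$ for each $j\ge0$. Expanding powers shows that (A.3) remains true when $\mathbf Z$ is centred and $\Gamma$ is compressed to $\mathbf 1^\perp$.

Direct calculation gives $\int\sigma^{-1}d\tilde\nu=1+\lambda^2c$. If $f(q)$ denotes the right side of (2.3), it also gives

$$G\{q/(1-q)\}=(1-q)\{1-qf(q)\}.$$

So (2.3) is (A.2) with $\omega_*=q/(1-q)$, and it has a unique root. Moreover,

$$\frac{s}{s+(1-s)/(1-\gamma)}=q. \tag{A.9}$$

*Step 2.2. The upper bound.* Take any sequence of laws in $\mathcal P_\lambda$, and pass to a subsequence on which $\Lambda$ converges. By affine equivariance we may take the design matrix to be $(\mathbf Z,\mathbf W)$, with $\mathbf W$ independent of $\mathbf Z$ and the responses.

By (A.8), the centred fitted vectors of $\hat B_\lambda$ span the column space of the matrix $U$ in Lemma A.1, applied in $\mathbf 1^\perp$. Part 2 of that lemma, Lemma A.2 with $\tau=1/(1-\gamma)$, and (A.9) give $r_d^2\ge q-o_P(1)$. Since the loss is bounded, the upper limit of the worst-case risk is at most $1-q$.

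*Step 2.3. A prior on links.* Choose a Borel map $v:[0,1]\to\mathbb R^d$ that takes the uniform law to $N(0,I_d)$. Choose integers $m\to\infty$ with $m\le\min(H,\sqrt n)$. Divide $[0,1]$ into $m$ intervals of lengths $H_j/H$, where $H_j\in\{\lfloor H/m\rfloor,\lceil H/m\rceil\}$.

Let $V$ be the image under $v$ of a uniform point, and let $J$ be the interval containing that point. Since the mesh tends to zero,

$$\delta=E|V-E(V\mid J)|^2\to0.$$

Put $\lambda'=\lambda/(1-\delta)$ and $Z=\sqrt{\lambda'}\,V+\sqrt{1-\lambda'}\,\varepsilon$, where $\varepsilon$ is an independent standard normal vector.

Assign $H_j$ labels to interval $j$, and let $Y$ be uniform among the labels assigned to $J$. For every such assignment, $Z$ is standard normal, $Y$ is uniform, and $\lambda I\preceq\Lambda\preceq\lambda'I$. The prior chooses the assignment uniformly. Call the resulting law of the sample $\mathbb P$.

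Let $\mathbb Q$ be the law with the same responses under which

$$Z_i=\sqrt\lambda\,V^*_{Y_i}+\sqrt{1-\lambda}\,\varepsilon_i,$$

where the $V_y^*$ are independent standard normal vectors. Given the responses, the columns of $\mathbf Z$ are then independent $N(0,\Gamma^{-1})$ vectors. We claim that

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=o(n). \tag{A.10}$$

Under $\mathbb P$, let $V_y^*$ be the value of $V$ at the first observation in category $y$. The intervals of the observed labels are drawn without replacement. If they were drawn with replacement, the $V_y^*$ would be independent standard normal vectors. After $j$ draws, the expected chi-square divergence between the remaining and the original compositions is

$$\frac{(m-1)j}{(H-1)(H-j)}.$$

As in Stam (1978), the chain rule bounds the divergence for the $V_y^*$ by $m(1+\log H)$. This is $o(n)$ because $H=O(n)$.

Next, $E|V_i-V^*_{Y_i}|^2\le2\delta$ and $\lambda'-\lambda=O(\delta)$. By convexity and the formula for the divergence between normal laws, the conditional divergence of $\mathbf Z$ given the $V_y^*$ is at most $Cn\delta$. This proves (A.10).

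*Step 2.4. A prior on $(B,\Sigma)$, and the lower bound.* Independently of everything above, draw a $p\times p$ matrix $\mathbf X_0=(\mathbf Z_0,\mathbf W_0)$ with independent centred normal entries. The variance is $1/(1-\gamma)$ in the first $d$ columns and 1 in the others. Set

$$\mu=0,\qquad B=\mathbf Z_0,\qquad \Sigma=(\mathbf X_0\mathbf X_0^\top)^{-1}.$$

Together with Step 2.3, this is a proper prior on $\mathcal P_\lambda$. The observed design is $\mathbf X=(\mathbf Z,\mathbf W)\mathbf X_0^{-1}$.

Stack $\mathbf X_0$ below $(\mathbf Z,\mathbf W)$, obtaining $(\bar{\mathbf Z},\bar{\mathbf W})$ with $\bar n=n+p$ rows. Its column space $\mathcal C$ equals that of $\binom{\mathbf X}{I_p}$. Observing $\mathbf X$ is therefore equivalent to observing $\mathcal C$.

Given an estimator $\hat B$, let $U=QU_0$ be an orthonormal basis for the columns of $\binom{\mathbf X}{I_p}\hat B$. It is a function of $\mathcal C$ and the responses. Writing $U=\bar{\mathbf Z}\Theta_1+\bar{\mathbf W}\Theta_2$, the $r_j^2$ are exactly the eigenvalues described in Lemma A.2.

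Put

$$\bar\gamma=\frac{\gamma}{1+\gamma},\qquad \beta=\frac1{1-\gamma^2},\qquad \bar\Gamma=\beta\operatorname{diag}\{\Gamma,(1-\gamma)I_p\}.$$

Under $\mathbb P$, Step 2.1 shows that $(\bar\Gamma,\bar{\mathbf Z}/\sqrt\beta)$ satisfies (A.3) in dimension $\bar n$, with $\mathcal K=I_d$. If $\nu_\beta$ and $\tilde\nu_\beta$ are the images of $\nu$ and $\tilde\nu$ under multiplication by $\beta$, the two limiting measures are

$$\frac{\nu_\beta+\gamma\,\delta_{1/(1+\gamma)}}{1+\gamma}\qquad\text{and}\qquad(1-\gamma)\tilde\nu_\beta+\gamma\,\delta_{1/(1+\gamma)}.$$

The transform of the first satisfies

$$\bar G(\beta\omega_*)=(1-\gamma)\Big\{G(\omega_*)+\frac{\gamma}{1-\gamma+\omega_*}\Big\}=G(\omega_*)=\frac{1-\bar\gamma}{1-\bar\gamma+\beta\omega_*}.$$

Thus $\beta\omega_*$ solves (A.2) for the stacked problem, and the value of $s$ is unchanged. This is the reason for the variance $1/(1-\gamma)$. By Lemma A.1, the matrix $M=Q^\top\bar\Gamma Q$ satisfies the hypotheses of Lemma A.3 in $\mathbb P$-probability, with $(\bar n,\bar\gamma)$ in place of $(n,\gamma)$.

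Under $\mathbb Q$, given the responses, the column space of $\bar{\mathbf Z}$ has the density (A.6) with $L=\bar\Gamma$. Given that space, $\mathcal C$ is uniform among the $p$-dimensional spaces containing it. Consequently, given $\mathcal C$ and the responses, the column space of $\bar{\mathbf Z}$ is distributed as that of $QO$, where $O$ has density proportional to $\det(O^\top MO)^{-\bar n/2}$.

Let $\mathcal B=\{\|U^\top P_{\bar Z}U\|>s+\epsilon\}$. By Lemma A.3, $\mathbb Q(\mathcal B\mid\text{data})\le e^{-c_1n}$ with $\mathbb P$-probability tending to one. Apply the inequality

$$\mathbb P(\mathcal B)\log\{1/\mathbb Q(\mathcal B)\}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2$$

conditionally on the data. The expected conditional divergence is $o(n)$ by (A.10), so $\mathbb P(\mathcal B)\to0$.

Finally, $\bar{\mathbf Z}^\top\bar{\mathbf Z}/(\bar n-p)\to I_d/(1-\gamma)$. Lemma A.2 and (A.9) give $r_1^2\le q+o_P(1)$. The lower limit of the Bayes risk is therefore at least $1-q$.

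*Step 2.5. At and below the threshold.* Suppose that $\lambda^2c\le\gamma/(1-\gamma)$. For fixed $p$ and $H$, additional observations cannot increase the minimax risk. Replace $n$ by $\lfloor tn\rfloor$, which replaces $(\gamma,c)$ by $(\gamma/t,tc)$. Let $t_0\ge1$ be the value at which the threshold is reached.

For $t>t_0$ the limiting risk is $1-q_t$, where $q_t$ solves the corresponding equation (2.3). Any positive limit point of $q_t$ as $t\downarrow t_0$ would solve (2.3) at the threshold, where there is no root in $(0,1]$. Hence $q_t\to0$, and the original risk tends to 1. $\square$

### A.3 Proof of Theorem 2.3

For $c=\infty$, the root of (2.3) is

$$q=\frac{(1-\gamma)\lambda}{\gamma(1-\lambda)+(1-\gamma)\lambda}.$$

Subtracting an independent uniform variable on $(0,1)$ from the response embeds $\mathcal P_\lambda$ in $\mathcal P'_\lambda$ without adding information. This gives the lower bound.

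For the upper bound, let $P$ be the projection on the slice indicators, and take $\Gamma=(I-P)/(1-\lambda)$. The matrix $U$ in Lemma A.1 then gives SIR. Since $H'=o(n)$, condition (A.3) holds along subsequences, with the measures for $c=\infty$ and $\mathcal K=\lim\mathbf Z^\top P\mathbf Z/(n\lambda)$. Conditional on $\mathbf Z$ and the responses, Step 2.2 therefore applies once we show that $\mathbf Z^\top P\mathbf Z/n\succeq\{\lambda-o_P(1)\}I_d$.

Let $\mathbf m$ have rows $E\{Z_i^\top\mid\lceil HF_Y(Y_i)\rceil\}$. At most $H$ slices meet more than one bin, and together they contain $o(n)$ observations. Bounded fourth moments give $\|(I-P)\mathbf m\|^2=o_P(n)$. Hence

$$\mathbf Z^\top P\mathbf Z\succeq\mathbf Z^\top P\mathbf m+\mathbf m^\top P\mathbf Z-\mathbf m^\top P\mathbf m=n\{\Lambda+o_P(1)\},$$

where $\Lambda$ refers to the binned response. $\square$

### A.4 Proof of Theorem 2.4

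*Step 4.1. The upper bound.* By equivariance take $\mu=0$ and $\Sigma=I$, and put $\epsilon_n=\sqrt{p/N}$. Then $\|\hat\Sigma-I\|=O_P(\epsilon_n)$.

An observation is tied with another with probability $1-(1-1/H)^{n-1}\asymp N/n$. Thus $EL\asymp N$. If $|w_y|\le1$, deleting an observation changes $\sum_yw_y\lfloor n_y/2\rfloor$ by at most one, and changes it only if that observation is tied. By the Efron–Stein inequality the variance of this sum is $O(N)$. It follows that

$$\bar\Omega(s,s')=\frac1L\sum_y\lfloor n_y/2\rfloor\,g_y(s)g_y(s')=\Omega(s,s')+o_P(1).$$

On bounded sets $\Omega$ is uniformly Lipschitz, and $\bar\Omega$ has Lipschitz constant $O_P(1)$. The convergence is therefore uniform on such sets.

Given the responses, the pairs are independent. Symmetrization and the contraction inequality, applied to sines and cosines, give

$$\sup_{|t|,|t'|\le7}|\hat\Omega(t,t')-\bar\Omega(B^\top t,B^\top t')|=O_P(\epsilon_n).$$

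If $B^\top\hat\Sigma v=0$, then $|B^\top v|\le\|\hat\Sigma-I\|\,|v|$. Hence $\Psi(B)=O_P(\epsilon_n)$, and so $\Psi(\tilde B)=O_P(\epsilon_n)$.

Choose a unit vector $u$ orthogonal to $\tilde B$ with $|B^\top u|^2=1-r_d^2$. Put $v=\hat\Sigma^{-1}u$, and write $B^\top v=\delta b$ with $|b|=1$. Then $\delta=(1-r_d^2)^{1/2}+O_P(\epsilon_n)$.

If $\delta>0$, take $x,s,s'$ attaining the maximum in (2.1) for this $b$. Divide the segment from $s$ to $s+xb$ into $\lceil1/\delta\rceil\le3/\delta$ equal steps. Each step equals $B^\top(\theta v)$ for some $\theta\in[0,1]$, and $\theta v$ is admissible in $\Psi(\tilde B)$. Summing over the steps gives

$$\vartheta-o_P(1)\le\frac3\delta\{\Psi(\tilde B)+O_P(\epsilon_n)\}.$$

Thus $\delta=O_P(\epsilon_n)$ and $\ell(\tilde B)\le1-r_d^2=O_P(p/N)$.

*Step 4.2. The lower bound.* In the relabelled model the responses carry no information beyond the pattern of ties. If $n>H/2$, reveal $Z_i$ and the original label for every observation. Otherwise reveal them for the tied observations only. In both cases the number $R$ of revealed observations satisfies $ER\le2N=o(p)$.

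Let $\mathbb Q$ be the law under which the original labels of the remaining observations are independent and uniform. Under the true law $\mathbb P$ they are drawn without replacement from the unused labels. When $n\le H/2$ this gives

$$\mathbb P\le(1-n/H)^{-n}\,\mathbb Q\le e^{2N}\mathbb Q,$$

and when $n>H/2$ the two laws coincide. Under $\mathbb Q$, the remaining predictors are independent of $B$ and of the revealed data.

Let $P_R$ be the projection on the span of the revealed predictors. Their matrix has smallest singular value at least $\sqrt p/2$ with probability tending to one, because its component orthogonal to $B$ is standard normal. The revealed indices have total squared norm $o_P(p)$. Hence $\|P_RB\|=o_P(1)$.

Under $\mathbb Q$, the posterior law of $B$ is invariant under rotations that fix the revealed predictors. Take $\hat B$ orthonormal. Spherical concentration gives, for some $c_1>0$,

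$$\mathbb Q\{\|\hat B^\top(I-P_R)B\|>\epsilon,\ R\le p/2\}\le Ce^{-c_1p}.$$

As $N=o(p)$, the $\mathbb P$-probability of this event also tends to zero. Therefore $r_1\to0$ in probability. $\square$

### A.5 Proof of Theorem 2.5

*Step 5.1. The lower bound.* Let $B'$ be an independent copy of $B$, and put $O=B^\top B'$. Let $\pi$ be an independent uniform permutation. Define $\Delta_0=1$ and

$$\Delta_j=\frac1H\sum_y\langle\zeta_j(y),O^{[j]}\zeta_j(\pi y)\rangle,$$

where $O^{[j]}$ is the $j$-fold tensor power of $O$. Expanding in the Hermite basis and averaging over the responses gives

$$1+\sup_f|Ef|^2=\sum_{j_1+\dots+j_n\le D}E\prod_i\Delta_{j_i}\le\exp\Big(n\sum_{j=k}^D\|\Delta_j\|_{L^D}\Big). \tag{A.11}$$

The inequality follows from Hölder's inequality, since each product has at most $D$ nontrivial factors.

Let $a$ and $b$ be centred functions on $\{1,\dots,H\}$, and let $\bar a_y$ be the average of $a_{y+1},\dots,a_H$. Revealing $\pi$ one value at a time expresses $\sum_ya_yb_{\pi y}$ as a martingale with increments

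$$(a_y-\bar a_y)\{b_{\pi y}-E(b_{\pi y}\mid\text{past})\},\qquad y<H.$$

Helmert's identity gives $\sum_{y<H}(a_y-\bar a_y)^2\le2\sum_ya_y^2$. Martingale differences $\eta_y$ satisfy $\|\sum\eta_y\|_{L^D}^2\le(D-1)\sum\|\eta_y\|_{L^D}^2$ (Rio, 2009). Hence

$$\Big\|\frac1H\sum_ya_yb_{\pi y}\Big\|_{L^D}\le\sqrt{8D/H}\,\|a_Y\|_{L^2}\|b_Y\|_{L^D}.$$

Each entry of $\zeta_j(Y)$ is centred and has $L^2$ norm at most 1. By Jensen's inequality and hypercontractivity, its $L^D$ norm is at most $D^{j/2}$. Also $\|O\|$ has $L^r$ norm at most $d\sqrt{r/p}$ for $r\ge2$. Summing over the $d^{2j}$ entries of $O^{[j]}$ gives

$$\|\Delta_j\|_{L^D}\le\sqrt{8D/H}\,(d^6D^3/p)^{j/2},\qquad j\le D.$$

The exponent in (A.11) is therefore $O[\{n^2D^{3k+1}/(Hp^k)\}^{1/2}]=o(1)$.

*Step 5.2. The test.* Put $T=n(n-1)/H$ and

$$f=\sum_{i\ne j}1(Y_i=Y_j)\langle\mathbf h_k(X_i),\mathbf h_k(X_j)\rangle.$$

Its law does not depend on $B$ or on the permutation. We have $E_0f=0$, $E_0f^2\le CTp^k$ and $Ef=T\,E|\zeta_k(Y)|^2$.

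Write $X=(Z,W)$ in coordinates adapted to $B$. Then

$$\langle\mathbf h_k(X),\mathbf h_k(X')\rangle=\sum_{j=0}^k\langle\mathbf h_j(Z),\mathbf h_j(Z')\rangle\langle\mathbf h_{k-j}(W),\mathbf h_{k-j}(W')\rangle .$$

Given a tie, $Z$ and $Z'$ are each standard normal, and $W,W'$ are independent standard normal vectors independent of them. So the kernel of the U-statistic $f$ has second moment at most $Cp^k/H$. Its conditional mean given one observation is $H^{-1}\langle\mathbf h_k(Z),\zeta_k(Y)\rangle$, which has second moment at most $C/H^2$. Hoeffding's variance formula gives

$$\operatorname{Var}f\le C(Tp^k+T^2/n)=o(T^2).$$

By Chebyshev's inequality, the test that rejects when $f>T^{3/4}p^{k/4}$ has both error probabilities tending to zero. $\square$
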